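\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\title{Geometric Convergence of Bounded Nested Iterations for Zero-Sum
Linear-Quadratic Stochastic Differential Games,\\
Including Critical and Singular Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when, and how fast, the nested Riccati iteration converges for an infinite-horizon zero-sum linear-quadratic stochastic differential game with both controls in the diffusion. We prove that it converges geometrically whenever it is well defined and its iterates and feedback gains stay bounded. The limiting feedback need not be stabilizing, and the limiting control weight may be singular. The estimate depends only on the state dimension and on bounds for the coefficients, the iterates, the gains and a strict subsolution. If the limit is stabilizing and its control weight is invertible, quadratic convergence sets in after a number of steps that is polynomial in these quantities and only logarithmic in the inverse norms of the closed-loop Lyapunov operator and the control weight. We also give a necessary and sufficient condition for convergence to a nonsingular limit, which holds under the assumptions of Wang's convergence theorem. Exactly solvable examples show the limits of any such estimate.

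\medskip\noindent\textbf{Keywords:} Nested Iteration, Convergence Rate, Critical Case, Zero-Sum Stochastic Differential Games, Game-Theoretic Algebraic Riccati Equations
\end{abstract}

\section{Introduction}

Zero-sum linear-quadratic stochastic differential games on an infinite horizon are a basic model of control against an adversary, and they include stochastic $H_\infty$ control. Sun, Yong and Zhang \cite{SYZ} characterized their closed-loop saddle points through the stabilizing solution of a game-theoretic algebraic Riccati equation (GTARE), whose control weight may be singular. The quadratic term of this equation is indefinite, so the monotone convergence theory of Kleinman's iteration \cite{Kleinman} does not apply.

Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR} replaced the deterministic GTARE by a sequence of sign-definite algebraic Riccati equations (AREs). They proved global convergence to a positive semidefinite stabilizing solution, with a locally quadratic rate. The method, a relative of Hoffman--Karp strategy iteration \cite{HK}, was carried over to stochastic systems in \cite{FA,DI}. Wang \cite{W} allowed both controls in the diffusion. The main theorem of that paper gives monotone convergence, without a rate, under three assumptions: a semidefinite state weight, stochastic detectability, and a reference strategy whose ARE has a stabilizing solution. Learning and mean-field versions followed in \cite{W2,W3}. Rates for related nested policy methods in deterministic discrete-time games appear in \cite{ZYB,BRM}. All these results concern a stabilizing limit.

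Near the boundary of solvability, for instance near an optimal attenuation level, a bounded solution can degenerate in two ways. Its closed loop can lose stability (the \emph{critical} case), or its control weight can lose invertibility (the \emph{singular} case). The constants in the usual local quadratic estimates then blow up. For one player, Guo and Lancaster \cite{GL} analysed Newton's method in the deterministic critical case with semisimple imaginary eigenvalues. With multiplicative noise, \cite{DH,AR} prove its convergence in the critical case and a rate for a stabilizing limit. For positive polynomial systems, geometric convergence at critical solutions is proved in \cite{EKL}. These equations are convex or concave. The GTARE is in general neither, and we know of no earlier rate for the nested iteration at a critical or singular limit.

Our main observation is that two distances can be combined: the distance from an iterate up to the limit, and the distance down to a strict subsolution. The indefinite terms of the game cancel in their parallel sum, which is therefore a storage function for the inputs of both players. If a correction is short relative to this storage function, a rational interpolation formula shows that the iterate is already accurate. A determinant then bounds the number of corrections that are not short. The first of these steps is modelled on the bound of a system gain by twice the sum of its Hankel singular values, in the stochastic form given in \cite{BDR}.

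The paper makes three contributions. The iteration itself is left unchanged.
\begin{itemize}
\item \textbf{Rate.} Every well-defined run with bounded iterates and gains converges geometrically, also to a critical or singular limit. The estimate holds from the first step.
\item \textbf{Complexity.} For a stabilizing nonsingular limit, the number of steps before the quadratic phase is polynomial in the dimension and in a bound $\kappa$ on the data and the run. For fixed $\kappa$ it is logarithmic in both measures of degeneracy.
\item \textbf{Assumptions.} The hypotheses of \cite[Theorem 3.9]{W} are replaced by a weaker condition that is necessary and sufficient for convergence to a nonsingular limit. This part adapts the comparison arguments of \cite{LFAR,DH,W}.
\end{itemize}
Runs with unbounded gains are not covered.

Section~\ref{sec:pre} describes the game and the scheme. Section~\ref{sec:main} develops the estimates and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ex} contains examples.

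\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order $\preceq$ and the inner product $\langle Y,Y'\rangle=\tr(YY')$.
\item $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. We write $Y[x]=x^\top Yx$.
\item The subscripts $1,2$ on controls, gains and weights denote the blocks of the two players.
\end{itemize}

\subsection{The Game and Its Riccati Equation}

Let $w_1,\dots,w_r$ be independent Brownian motions. The state $X(t)\in\mathbb R^n$ and the control $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ satisfy
\[
dX=(AX+Bu)\,dt+\sum_{l=1}^r(C_lX+D_lu)\,dw_l,\qquad X(0)=x,
\]
where $B=[B_1\ B_2]$ and $D_l=[D_{l,1}\ D_{l,2}]$. Player 1 maximizes and Player 2 minimizes
\[
J(x;u)=\mathbb E\int_0^\infty\bigl(Q[X]+2u^\top SX+R[u]\bigr)\,dt,
\]
with $Q$ and $R$ symmetric. For $P\in\mathbb S^n$ put
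\begin{gather*}
Q(P)=Q+PA+A^\top P+\sum_lC_l^\top PC_l,\\
S(P)=S+B^\top P+\sum_lD_l^\top PC_l,\qquad R(P)=R+\sum_lD_l^\top PD_l .
\end{gather*}
When $R(P)$ is invertible, let $K(P)=-R(P)^{-1}S(P)$ and $\cG(P)=Q(P)+S(P)^\top K(P)$. The GTARE of \cite{W} is
\begin{equation}\label{eq:gtare}
\cG(P)=0,\qquad R_{11}(P)\prec0,\qquad R_{22}(P)\succ0 .
\end{equation}

We work with weaker sign conditions. If $R_{22}(P)\succ0$, set $\Pi(P)=R_{22}(P)^{-1}R_{21}(P)$ and $\Gamma(P)=R_{12}(P)\Pi(P)-R_{11}(P)$, so that
\begin{equation}\label{eq:R}
R(P)[v]=R_{22}(P)[v_2+\Pi(P)v_1]-\Gamma(P)[v_1].
\end{equation}
The open set
\[
\cD=\{P\in\mathbb S^n: R_{22}(P)\succ0,\ \Gamma(P)\succ0\}
\]
contains every $P$ with the signs in \eqref{eq:gtare}, and $R(P)$ is invertible on it. Since $-\Gamma(P)[v_1]=\min_{v_2}R(P)[v]$, the map $\Gamma$ is nonincreasing. Hence
\begin{equation}\label{eq:order}
R_{22}(P)\succ0,\quad P\preceq\bar P\in\cD\quad\Longrightarrow\quad P\in\cD .
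\end{equation}

For a gain $\Theta$ let
\[
\cL_\Theta(Y)=Y(A+B\Theta)+(A+B\Theta)^\top Y+\sum_l(C_l+D_l\Theta)^\top Y(C_l+D_l\Theta),
\]
and let $\beta(\Theta)$ be the largest real part of an eigenvalue of $\cL_\Theta$. Let $\cK$ be the set of mean-square stabilizing gains. A solution $P\in\cD$ of $\cG(P)=0$ is \emph{stabilizing} if $K(P)\in\cK$. We use four standard facts, valid for arbitrary coefficients. See \cite{Damm} for (F1)--(F3) and \cite{DFHM} for (F4).
\begin{itemize}
\item[(F1)] $\Theta\in\cK$ if and only if $\beta(\Theta)<0$.
\item[(F2)] If $\varepsilon>\beta(\Theta)$, then $(\varepsilon-\cL_\Theta)^{-1}$ preserves positive semidefiniteness and positive definiteness.
\item[(F3)] There is a nonzero $\Sigma\succeq0$ with $\cL_\Theta^*(\Sigma)=\beta(\Theta)\Sigma$, where $\cL^*_\Theta$ is the adjoint. In particular, $Y\succeq0$ and $\cL_\Theta(Y)\prec0$ imply $\Theta\in\cK$.
\item[(F4)] The ARE of a mean-square stabilizable minimization problem with a positive semidefinite state weight, a positive definite control weight and no cross term has a positive semidefinite solution.
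\end{itemize}

The assumptions of \cite[Theorem 3.9]{W}, which we call \textbf{(W)}, are the following.
\begin{itemize}
\item $R$ is invertible and $R_{22}\succ0$.
\item $\cG(0)=\sum_{l=0}^rO_l^\top O_l$, and for some $\Phi$ the system with drift matrix $A+BK(0)+\Phi O_0$ and diffusion matrices $C_l+D_lK(0)+\Phi O_l$ is mean-square stable (stochastic detectability).
\item There is a gain $\Lambda=K(0)+\binom{0}{L}\in\cK$ such that the ARE of Player 1 against $u_2=\Lambda_2X$ has a stabilizing solution $\tilde P_L$ with $R_{11}(\tilde P_L)\prec0$.
\end{itemize}

\subsection{Nested Iterative Scheme}

Start from $P^{(0)}\in\cD$; in \cite{W}, $P^{(0)}=0$. Given $P^{(k)}\in\cD$, put
\[
K^{(k)}=K(P^{(k)}),\qquad M_{(k)}=\cG(P^{(k)}),\qquad
N_{(k)}(Z)=B_2^\top Z+\sum_lD_{l,2}^\top Z(C_l+D_lK^{(k)}),
\]
and consider the sign-definite ARE
\begin{equation}\label{eq:sub}
\cL_{K^{(k)}}(Z)+M_{(k)}-N_{(k)}(Z)^\top R_{22}(P^{(k)}+Z)^{-1}N_{(k)}(Z)=0,
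\qquad R_{22}(P^{(k)}+Z)\succ0 .
\end{equation}
To a solution $Z^{(k)}$ attach
\[
P^{(k+1)}=P^{(k)}+Z^{(k)},\qquad
T^{(k)}=-R_{22}(P^{(k+1)})^{-1}N_{(k)}(Z^{(k)}),\qquad
\Theta^{(k)}=K^{(k)}+\binom{0}{T^{(k)}} .
\]
The scheme selects the stabilizing solution, that is, the one with $\Theta^{(k)}\in\cK$. These are the subproblems solved in the proof of \cite[Theorem 3.9]{W}.

\begin{definition}
The scheme is \emph{well defined} if, for every $k$, $P^{(k)}\in\cD$ and \eqref{eq:sub} has a stabilizing solution. It is a \emph{bounded run} if moreover $\sup_k(\|P^{(k)}\|+\|K^{(k)}\|)<\infty$.
\end{definition}

We shall show that every bounded run converges geometrically, and that the scheme converges in $\cD$ exactly under the following condition.
\begin{itemize}
\item[\textbf{(H)}] Equation \eqref{eq:sub} has a stabilizing solution for $k=0$, and there is $\bar P\in\cD$ with $\bar P\succeq P^{(1)}$ and $\cG(\bar P)\preceq0$.
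\end{itemize}

\section{Main Results}\label{sec:main}

The argument has three parts.
\begin{enumerate}
\item \textbf{Structure} (Section~\ref{sec:str}): one step of the scheme is described by quadratic forms, which behave well under parallel sums.
\item \textbf{Well-posedness and the limit} (Section~\ref{sec:lim}): we construct the limit and compare it with approximate supersolutions.
\item \textbf{Convergence rate} (Section~\ref{sec:rate}): a short correction produces an approximate supersolution, and short corrections occur early.
\end{enumerate}

\subsection{Structural Properties of the Scheme}\label{sec:str}

Define the quadratic forms
\[
\cT_Y(x,u)=2x^\top Y(Ax+Bu)+\sum_lY[C_lx+D_lu],\qquad
\cH_P(x,u)=Q(P)[x]+2u^\top S(P)x+R(P)[u].
\]
Then $\cH_{P+Y}=\cH_P+\cT_Y$ and $\cT_Y(x,\Theta x)=\cL_\Theta(Y)[x]$. If $R(P)$ is invertible, completing the square gives
\begin{equation}\label{eq:square}
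\cH_P(x,K(P)x+v)=\cG(P)[x]+R(P)[v].
\end{equation}
By \eqref{eq:R}, $\cG(P)[x]=\max_{u_1}\min_{u_2}\cH_P(x,u)$ for $P\in\cD$.

\begin{definition}
Let $\tau\ge0$. A matrix $P\in\mathbb S^n$ is a \emph{$\tau$-supersolution} if for every $(x,u_1)$ there is $u_2$ with $\cH_P(x,u)\le\tau(|x|^2+|u_1|^2)$.
\end{definition}

\begin{proposition}\label{prop:step}
Let $P^{(k)}\in\cD$ and let $Z^{(k)}$ be any solution of \eqref{eq:sub}.
\begin{enumerate}
\item[(a)] If $u_1=K_1^{(k)}x$, then $\cH_{P^{(k+1)}}(x,u)=R_{22}(P^{(k+1)})[u_2-\Theta_2^{(k)}x]$.
\item[(b)] $\cL_{\Theta^{(k)}}(Z^{(k)})=-M_{(k)}-T^{(k)\top}R_{22}(P^{(k)})T^{(k)}$.
\item[(c)] If $P^{(k+1)}\in\cD$, then, with $\Delta=K_1^{(k)}-K_1^{(k+1)}$,
\[
M_{(k+1)}=\Delta^\top\Gamma(P^{(k+1)})\Delta\succeq0,\qquad
\Theta^{(k)}=K^{(k+1)}+\binom{I}{-\Pi(P^{(k+1)})}\Delta .
\]
\item[(d)] If $\Lambda\in\cK$, $\Lambda_1=K_1^{(k)}$ and $\cH_{\bar P}(x,\Lambda x)\le0$ for all $x$, then $P^{(k+1)}\preceq\bar P$. In particular, \eqref{eq:sub} has at most one stabilizing solution.
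\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:square}, the value of $\cH_{P^{(k)}+Z}$ at $u=K^{(k)}x+(0,v_2)$ is
\[
\bigl(M_{(k)}+\cL_{K^{(k)}}(Z)\bigr)[x]+2v_2^\top N_{(k)}(Z)x+R_{22}(P^{(k)}+Z)[v_2].
\]
Completing the square gives (a). Evaluating $\cT_{Z^{(k)}}=\cH_{P^{(k+1)}}-\cH_{P^{(k)}}$ at $(x,\Theta^{(k)}x)$ gives (b).

The form in (a) has minimum $0$, attained at $u_2=\Theta_2^{(k)}x$. Computing this minimum and minimizer from \eqref{eq:square} and \eqref{eq:R} at $P^{(k+1)}$ gives (c).

In (d), part (a) yields $\cL_\Lambda(\bar P-P^{(k+1)})\preceq0$, and (F2) applies. Two stabilizing solutions therefore dominate each other.
\end{proof}

For $Y_1\succeq0$ and $Y_2\succ0$, the \emph{parallel sum} $Y=Y_1:Y_2$ of Anderson and Duffin \cite{AD} is defined by
\[
Y[x]=\min\{Y_1[x']+Y_2[x'']:x'+x''=x\}.
\]
The optimal splitting is $x'=(I+Y_2^{-1}Y_1)^{-1}x$, and it satisfies $Y_1x'=Y_2x''=Yx$. We have $0\preceq Y\preceq Y_i$ for $i=1,2$. If $Y_1\succ0$, then $Y^{-1}=Y_1^{-1}+Y_2^{-1}$.

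\begin{proposition}\label{prop:par}
For the optimal splitting $x=x'+x''$ and any splitting $u=u'+u''$,
\[
\cT_{Y_1:Y_2}(x,u)\le\cT_{Y_1}(x',u')+\cT_{Y_2}(x'',u'').
\]
\end{proposition}

\begin{proof}
The drift terms on the two sides agree because $Y_1x'=Y_2x''=Yx$. Each diffusion term satisfies the inequality by the minimum property.
\end{proof}

\subsection{Well-Posedness and Properties of the Limit}\label{sec:lim}

The next lemma is the usual transfer of stability from one iterate to the next; compare \cite{DH} and \cite[Lemma 4.3]{AR}.

\begin{lemma}\label{lem:stab}
Let $k\ge1$, let $P^{(k)}\in\cD$ be produced by the scheme, and let $\Lambda=K^{(k)}+\binom0T$. If
\[
\cL_\Lambda(Y)\preceq-M_{(k)}-T^\top R_{22}(P^{(k)})T
\]
for some $Y\succeq0$, then $\Lambda\in\cK$.
\end{lemma}

\begin{proof}
Suppose $\beta(\Lambda)\ge0$, and pair the inequality with the matrix $\Sigma$ of (F3). This gives $\langle M_{(k)},\Sigma\rangle=0$ and $T\Sigma=0$. By Proposition~\ref{prop:step}(c), $\Lambda\Sigma=K^{(k)}\Sigma=\Theta^{(k-1)}\Sigma$. Hence $\cL^*_{\Theta^{(k-1)}}(\Sigma)=\cL^*_\Lambda(\Sigma)=\beta(\Lambda)\Sigma$, which contradicts $\Theta^{(k-1)}\in\cK$.
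\end{proof}

\begin{proposition}\label{prop:wp}
Under (H), the scheme is a bounded run, and $P^{(1)}\preceq P^{(k)}\preceq\bar P$ for $k\ge1$.
\end{proposition}

\begin{proof}
Suppose that $P^{(k)}\preceq\bar P$ has been constructed, with $k\ge1$. Then $P^{(k)}\in\cD$ by \eqref{eq:order}, and $M_{(k)}\succeq0$. Let $\Lambda_1=K_1^{(k)}$, and let $\Lambda_2x$ minimize $\cH_{\bar P}(x,(\Lambda_1x,\cdot))$. Then $\cH_{\bar P}(x,\Lambda x)\le0$, so
\[
\cL_\Lambda(\bar P-P^{(k)})[x]\le-\cH_{P^{(k)}}(x,\Lambda x).
\]
By \eqref{eq:square} and Lemma~\ref{lem:stab}, $\Lambda\in\cK$. Now (F4) gives a solution $Z^{(k)}\succeq0$ of \eqref{eq:sub}. It is stabilizing by Proposition~\ref{prop:step}(b) and Lemma~\ref{lem:stab}, and $P^{(k+1)}\preceq\bar P$ by Proposition~\ref{prop:step}(d).

The order interval between $P^{(1)}$ and $\bar P$ is a compact subset of $\cD$, so the gains are bounded.
\end{proof}

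\begin{proposition}\label{prop:lim}
In a bounded run, $(P^{(k)})_{k\ge1}$ increases to a limit $P^*$ with $R_{22}(P^*)\succ0$ and $\Gamma(P^*)\succeq0$. Every cluster point $K^*$ of the gains satisfies $\beta(K^*)\le0$ and
\begin{equation}\label{eq:gen}
S(P^*)+R(P^*)K^*=0,\qquad Q(P^*)+S(P^*)^\top K^*=0 .
\end{equation}
Moreover, there is $P_-\in\cD$ with $P_-\prec P^{(1)}$ and $\cG(P_-)\succ0$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:step}(b),(c) and (F2) give $Z^{(k)}\succeq0$ for $k\ge1$. So the limit exists, has the stated signs, and $Z^{(k)}\to0$. As the gains are bounded, $T^{(k)}\to0$, and $M_{(k)}\to0$ by \eqref{eq:sub}. Passing to the limit in the definitions of $K^{(k)}$ and $M_{(k)}$ gives \eqref{eq:gen}. Since $K^*$ is a cluster point of the gains $\Theta^{(k)}\in\cK$, we have $\beta(K^*)\le0$.

Let $Y=-\cL_{\Theta^{(0)}}^{-1}(I)\succ0$ and $P_-=P^{(1)}-tY$. By Proposition~\ref{prop:step}(a),
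\[
\cH_{P_-}\bigl(x,\Theta^{(0)}x+(0,v_2)\bigr)=R_{22}(P^{(1)})[v_2]+t|x|^2+O(t)\bigl(|x||v_2|+|v_2|^2\bigr).
\]
For small $t>0$ this is positive definite in $(x,v_2)$, and $P_-\in\cD$. The max-min formula gives $\cG(P_-)\succ0$.
\end{proof}

Equation \eqref{eq:gen} is the Riccati equation in the generalized form used in \cite{SYZ}. It reduces to $\cG(P^*)=0$ when $R(P^*)$ is invertible, and it always gives
\begin{equation}\label{eq:Hstar}
\cH_{P^*}(x,K^*x+v)=R(P^*)[v].
\end{equation}

\paragraph{Constants.} From now on, fix a bounded run, a cluster point $K^*$, and any $P_-$ as in Proposition~\ref{prop:lim}. Write $E^{(k)}=P^*-P^{(k)}$ and $\cL=\cL_{K^*}$. Let $C$ and $D$ be the block columns formed by the $C_l$ and the $D_l$. Let $\kappa\ge2$ bound the norms of
\begin{equation}\label{eq:kappa}
\begin{gathered}
A,\ B,\ C,\ D,\ Q,\ S,\ R,\qquad P^*,\quad K^{(k)}\ (k\ge1),\\
P_-,\quad K(P_-),\quad \cG(P_-)^{-1},\quad R_{22}(P_-)^{-1},\quad (P^{(1)}-P_-)^{-1}.
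\end{gathered}
\end{equation}
Neither $\cL^{-1}$ nor $R(P^*)^{-1}$ is on this list. Under (H), such a $\kappa$ can be found in advance from the data, $P_-$, $P^{(1)}$ and $\bar P$.

The symbols $c,c_1,c_2,\dots$ denote powers of $\kappa$ with positive absolute exponents; $c$ may change from line to line. The symbol $c_*$ denotes constants that may depend arbitrarily on the game and the run. We put
\[
\nu_n=\Bigl(1+\frac{n(n+1)}2\Bigr)^n,\qquad \chi=1+\|\cL^{-1}(I)\|\quad\text{if }K^*\in\cK .
\]

For $P_-\preceq P\preceq P^*$ we have $R_{22}(P)\succeq\kappa^{-1}I$, and $R(P)$, $\Pi(P)$, $\Gamma(P)$ have norm at most $c$. By \eqref{eq:square},
\begin{equation}\label{eq:coer}
\cH_{P_-}(x,u)\ge\kappa^{-1}\bigl(|x|^2+|u-K(P_-)x|^2\bigr)\qquad\text{if }u_1=K_1(P_-)x .
\end{equation}

\begin{proposition}\label{prop:err}
Let $P'\succeq P^{(1)}$ be a $\tau$-supersolution, with $0\le\tau\le1$. Then $P^*\preceq P'+\mu(\tau)I$ for each of the choices
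\begin{enumerate}
\item[(i)] $\mu(\tau)=c\,\tau^{1/\nu_n}$;
\item[(ii)] $\mu(\tau)=c_*\tau^{2^{-n}}$;
\item[(iii)] $\mu(\tau)=c\chi\tau$, provided $K^*\in\cK$.
\end{enumerate}
If $\tau=0$ and $P'\succ P^*$, then $K^*\in\cK$.
\end{proposition}

\begin{proof}
Put $F=P^*-P_-$ and $G=P'-P_-\succeq\kappa^{-1}I$, and define
\[
W=FG^{-1}F-F=(P^*-P')+(P^*-P')G^{-1}(P^*-P')\succeq P^*-P' .
\]
Fix $x$ and let $a=G^{-1}Fx$, so that $Ga=Fx$ and $F(a-x)=Wx$. Put $z=(a,u)$ and $z_*=(x,K^*x)$. By \eqref{eq:Hstar}, $\cH_{P^*}(z)=\cH_{P^*}(z-z_*)$. Therefore
\[
\cH_{P'}(z)=\cH_{P_-}(z-z_*)+\cT_G(z)-\cT_F(z)+\cT_F(z-z_*).
\]
The drift parts of the last three terms add up to $-2x^\top W(A+BK^*)x$. With $y=C_la+D_lu$ and $y_*=(C_l+D_lK^*)x$, their $l$th diffusion parts add up to
\[
G[y]-2y^\top Fy_*+F[y_*]\ge-W[y_*].
\]
Hence
\[
\cL(W)[x]\ge\cH_{P_-}(z-z_*)-\cH_{P'}(z).
\]
Take $u_1=K_1^*x+K_1(P_-)(a-x)$, and choose $u_2$ by the supersolution property at $(a,u_1)$. We have $|a|+|u_1|\le c|x|$ and $|Wx|\le2\kappa|a-x|$. So \eqref{eq:coer} gives $\cL(W)\succeq c^{-1}W^2-c\tau I$. Since $\|W\|\le c$, a suitable multiple $V=W/c$ satisfies
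\begin{equation}\label{eq:V}
\|V\|\le1,\qquad\cL(V)\succeq V^2-\tau I .
\end{equation}
If $\tau=0$ and $P'\succ P^*$, then $V\prec0$ and $\cL(-V)\prec0$, so $K^*\in\cK$. For the other claims it suffices to bound the largest eigenvalue of $V$. Part (iii) follows at once from \eqref{eq:V} and (F2).

\emph{Proof of (i).} Let $d=n(n+1)/2$ and $0<\varepsilon\le1$. The operator $\varepsilon-\cL$ on $(\mathbb S^n,\|\cdot\|)$ has norm at most $c$, and its determinant has modulus at least $\varepsilon^d$. The Cayley--Hamilton theorem gives $\|(\varepsilon-\cL)^{-1}(I)\|\le(c/\varepsilon)^d$.

Let $\lambda_1\ge\dots\ge\lambda_q$ be the positive eigenvalues of $V$, and put $\lambda_{q+1}=0$. For $j\le q$,
\[
(\lambda_j-\cL)(V)\preceq\lambda_jV-V^2+\tau I\preceq(\lambda_{j+1}+\tau)I .
\]
By (F2), $\lambda_j\le(c/\lambda_j)^d(\lambda_{j+1}+\tau)$. Thus $t_j=\lambda_j/(2c)$ satisfies $t_j^{d+1}\le\max(t_{j+1},\tau)$. Iterating at most $n$ times gives $t_1^{\nu_n}\le\tau$.

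\emph{Proof of (ii).} We may assume $\tau>0$. By (F4), applied with input matrix $I$, there is $\hat V\succeq0$ with $\cL(\hat V)=\hat V^2-\tau I$. The operator $\hat\cL(Y)=\cL(Y)-\hat VY-Y\hat V$ satisfies $\hat\cL(\hat V)\prec0$ and $\hat\cL(V-\hat V)\succeq(V-\hat V)^2$. By (F3) and (F2), $V\preceq\hat V$.

It remains to prove the following, for any operator $\cL$ of Lyapunov form with spectrum in the closed left half-plane and for $\tau$ in a bounded interval:
\[
Y\succeq0,\quad Y^2\preceq\cL(Y)+\tau I\quad\Longrightarrow\quad\|Y\|\le c_*\tau^{2^{-n}}.
\]
We use induction on $n$, the case $n=0$ being empty. Taking norms shows that $\|Y\|\le c_*$. Pairing with the matrix $\Sigma$ of (F3) gives $\langle Y^2,\Sigma\rangle\le\tau\tr\Sigma$. Let $\Omega$ be the orthogonal projector onto $\ker\Sigma$ and $Y'=\Omega Y\Omega$. Then
\[
\|Y-Y'\|\le c_*\sqrt\tau,\qquad Y'^2\preceq\cL(Y')+c_*\sqrt\tau\,I .
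\]
Write $\hat A,\hat C_l$ for the coefficients of $\cL$. For $y\in\ker\Sigma$ we have $0=\cL^*(\Sigma)[y]=\sum_l\Sigma[\hat C_l^\top y]$, and then $0=\cL^*(\Sigma)y=\Sigma\hat A^\top y$. So $\ker\Sigma$ is invariant under $\hat A^\top$ and all $\hat C_l^\top$. Consequently $\cL$ restricts to the symmetric matrices with range in $\ker\Sigma$, as an operator of the same kind in smaller dimension. The induction hypothesis, applied to $Y'$, completes the proof.
\end{proof}

\subsection{Convergence Analysis of the Iterative Sequence}\label{sec:rate}

We begin with a scalar interpolation formula. It is of the Riesz type that underlies Bernstein inequalities for rational functions \cite{BE}. We need bounds on its nodes, so we include a proof.

\begin{lemma}\label{lem:int}
Let $h>0$ and $\lambda_1,\dots,\lambda_n\ge0$ with $\sum_i\lambda_i\le h$. There are real $\alpha_1,\dots,\alpha_n$ and nodes $s_1,\dots,s_n\in[1/(5nh),\,n/h]$ such that
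\[
\sum_j\frac{\alpha_j}{1+s_j\lambda_i}=1\quad(1\le i\le n),\qquad
\Bigl(\sum_j\frac{|\alpha_j|}{\sqrt{s_j}}\Bigr)^2\le8nh .
\]
\end{lemma}

\begin{proof}
Put $\eta=h/n$, $\sigma_i=\sqrt{\lambda_i+\eta}$ and $\sigma=\sum_i\sigma_i$. Then $\sigma^2\le2nh$. The function $\phi(\omega)=2\sum_i\arctan(\sigma_i\omega)$ increases from $0$ to $n\pi$ on $[0,\infty)$, and $\phi(\omega)\le2\sigma\omega$. Define $\omega_j$ by $\phi(\omega_j)=(j-\frac12)\pi$ for $1\le j\le n$, and put $t_j=\omega_j^2\ge\pi^2/(16\sigma^2)$.

Define real polynomials $p,q,g$ by
\[
\prod_i(1+\mathrm i\sigma_i\omega)^2=p(\omega^2)+\mathrm i\omega q(\omega^2),\qquad g(t)=\prod_i(1+\sigma_i^2t).
\]
Then $\deg p=n>\deg q$, $p(0)=g(0)=1$ and $q(0)=2\sigma$. At $t=\omega^2$ we have $p=g\cos\phi$ and $\omega q=g\sin\phi$. So the zeros of $p$ are exactly the $t_j$, and
\[
p'(t_j)=-\frac{g(t_j)\sin\phi(\omega_j)\,\phi'(\omega_j)}{2\omega_j}.
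\]
Computing residues, we obtain
\[
\frac{p(t)-g(t)}{t\,p(t)}=\sum_j\frac{a_j}{t-t_j},\qquad
\frac{q(t)}{p(t)}=\sum_j\frac{\omega_j|a_j|}{t_j-t},\qquad
a_j=\frac{2(-1)^{j-1}}{\omega_j\phi'(\omega_j)} .
\]
At $t=-\sigma_i^{-2}$, the first identity gives $\sum_ja_j/(1+t_j\sigma_i^2)=1$. At $t=0$, the second gives $\sum_j|a_j|/\omega_j=2\sigma$.

Set $s_j=t_j/(1+\eta t_j)$ and $\alpha_j=a_j/(1+\eta t_j)$. The claims follow from
\[
1+t_j\sigma_i^2=(1+\eta t_j)(1+s_j\lambda_i),\qquad
\frac{|\alpha_j|}{\sqrt{s_j}}\le\frac{|a_j|}{\omega_j},\qquad
\eta\le\frac1{s_j}=\eta+\frac1{t_j}\le5nh .\qedhere
\]
\end{proof}

For $k\ge1$ and $0<\varepsilon\le1$, define the two-sided storage matrix
\[
U_{k,\varepsilon}=\bigl(E^{(k)}+\varepsilon I\bigr):\bigl(P^{(k)}-P_-\bigr)\succ0 .
\]
In the next two lemmas we write $U,K,M,Z,T,\Theta$ for $U_{k,\varepsilon},K^{(k)},M_{(k)},Z^{(k)},T^{(k)},\Theta^{(k)}$. We write $\hat R,\Pi,\Gamma$ for $R(P^{(k)}),\Pi(P^{(k)}),\Gamma(P^{(k)})$.

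\begin{lemma}\label{lem:store}
There is $c_1$ such that, if $\|M\|\le1/(2\kappa)$, then for all $x$ and $v$
\[
\cT_U(x,Kx+v)\le c_1\bigl(\Gamma[v_1]+|v_2+\Pi v_1|^2\bigr)+c_1\varepsilon\bigl(|x|^2+|v_1|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $E=E^{(k)}+\varepsilon I$ and $F=P^{(k)}-P_-$, and let $x=a+b$ be the optimal splitting. Since $b=F^{-1}Ux$, we have $|a|+|b|\le c|x|$.

Split $u=Kx+v$ as $u'+u''$ in the following order. First put $u_1''=K_1(P_-)b$ and $u_1'=u_1-u_1''$. Then let $u_2'$ minimize $\cH_{P^*}(a,(u_1',\cdot))$, and put $u_2''=u_2-u_2'$. By \eqref{eq:Hstar} and \eqref{eq:R},
\[
\cH_{P^*}(a,u')\le0,\qquad|u'|\le c(|x|+|v_1|).
\]
Let $v''=u''-Kb$, so that $u'-Ka=v-v''$. By \eqref{eq:square} and $M\succeq0$,
\begin{align*}
\cT_E(a,u')&=\cH_{P^*}(a,u')+\varepsilon\cT_I(a,u')-M[a]-\hat R[v-v'']\\
&\le c\varepsilon(|x|^2+|v_1|^2)-\hat R[v-v''].
\end{align*}
By \eqref{eq:coer} and the bound on $M$,
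\begin{align*}
\cT_F(b,u'')&=M[b]+\hat R[v'']-\cH_{P_-}(b,u'')\\
&\le\hat R[v'']-\tfrac1{2\kappa}\bigl(|b|^2+|u''-K(P_-)b|^2\bigr)
\le\hat R[v'']-c^{-1}|v''|^2 .
\end{align*}
When these estimates are added, the indefinite term $\hat R[v'']$ cancels:
\[
\hat R[v'']-\hat R[v-v'']-c^{-1}|v''|^2
=2v''^\top\hat Rv-\hat R[v]-c^{-1}|v''|^2\le c|\hat Rv|^2+\Gamma[v_1].
\]
With $\zeta=v_2+\Pi v_1$ we have $\hat Rv=(\hat R_{12}\zeta-\Gamma v_1,\ \hat R_{22}\zeta)$, and $|\Gamma v_1|^2\le c\,\Gamma[v_1]$. Proposition~\ref{prop:par} now gives the claim.
\end{proof}

\begin{lemma}\label{lem:short}
There are $c_2,c_3$ with the following property. Let $k\ge1$ and $0<\varepsilon\le\theta\le1$. Suppose that
\begin{equation}\label{eq:short}
\|M_{(k)}\|\le\frac1{2\kappa},\qquad\tr\bigl(U_{k,\varepsilon}^{-1}Z^{(k)}\bigr)\le\frac1{c_2n},
\end{equation}
and that $E^{(k)}$ has no eigenvalue in $(\varepsilon\theta,\varepsilon/\theta)$. Then $P^{(k)}+Y$ is a $c_3n^2\theta$-supersolution for some $Y$ with $0\preceq Y\preceq\frac12(E^{(k)}+\varepsilon I)$.
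\end{lemma}

\begin{proof}
Take $c_2=16\kappa c_1$. The matrix $U^{-1}Z$ is diagonalizable with nonnegative eigenvalues. Apply Lemma~\ref{lem:int} to them with $h=1/(c_2n)$, and put $\rho_j=|\alpha_j|/\sqrt{s_j}$ and $\rho=\sum_j\rho_j$. Then
\[
\kappa c_1\le s_j\le c_2n^2,\qquad\rho^2\le\frac1{2c_1}.
\]
Define
\[
Y_j=(s_jZ):U,\qquad Y=\rho\sum_j\rho_jY_j .
\]
Then $0\preceq Y\preceq\rho^2U\preceq\frac12(E^{(k)}+\varepsilon I)$.

Given $(x,u_1)$, put $v_1=u_1-K_1x$, $v=(v_1,-\Pi v_1)$ and $u=Kx+v$. This fixes one reply $u_2$ for all $j$. The optimal splitting for $Y_j$ is $x=e_j+f_j$, where
\[
e_j=(I+s_jU^{-1}Z)^{-1}x,\qquad f_j=s_jU^{-1}Ze_j .
\]
Split the control as $u=\Theta e_j+\bigl(Kf_j+v-(0,Te_j)\bigr)$. Propositions~\ref{prop:par} and \ref{prop:step}(b), together with Lemma~\ref{lem:store}, give
\begin{align}
\cT_{Y_j}(x,u)&\le-s_jM[e_j]-s_j\hat R_{22}[Te_j]+c_1\bigl(\Gamma[v_1]+|Te_j|^2\bigr)+c_1\varepsilon\bigl(|f_j|^2+|v_1|^2\bigr)\notag\\
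&\le-s_jM[e_j]+c_1\Gamma[v_1]+c_1\varepsilon\bigl(|f_j|^2+|v_1|^2\bigr).\label{eq:Yj}
\end{align}

Next we estimate $f_j$. Since $s_jZ[e_j]\le Y_j[x]\le U[x]$ and $Z\preceq E^{(k)}$,
\[
|f_j|^2\le s_j\|U^{-1}Z^{1/2}\|^2\,U[x]\le cn^2\,\|U^{-1}(E^{(k)})^{1/2}\|^2\,|x|^2 .
\]
Here $U^{-1}=(E^{(k)}+\varepsilon I)^{-1}+(P^{(k)}-P_-)^{-1}$, and the second term has norm at most $\kappa$. By the spectral gap, every eigenvalue $\lambda$ of $E^{(k)}$ satisfies $\varepsilon\lambda/(\lambda+\varepsilon)^2\le\theta$. As $\varepsilon\le\theta$, it follows that
\begin{equation}\label{eq:fj}
\varepsilon|f_j|^2\le cn^2\theta|x|^2 .
\end{equation}

Lemma~\ref{lem:int} gives $x=\sum_j\alpha_je_j$. By the triangle and Cauchy--Schwarz inequalities,
\[
M[x]\le\rho\sum_j\rho_js_jM[e_j].
\]
Multiply \eqref{eq:Yj} by $\rho\rho_j$, sum over $j$, and use \eqref{eq:fj}. We obtain
\[
\cH_{P^{(k)}+Y}(x,u)=M[x]-\Gamma[v_1]+\cT_Y(x,u)
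\le(c_1\rho^2-1)\Gamma[v_1]+cn^2\theta\bigl(|x|^2+|v_1|^2\bigr).
\]
The first term on the right is nonpositive, and $|v_1|\le|u_1|+\kappa|x|$.
\end{proof}

\begin{theorem}\label{thm:main}
The nested scheme has the following properties.
\begin{enumerate}
\item \textbf{Convergence.} Let $P^{(0)}\in\cD$. The scheme is well defined and converges to a matrix in $\cD$ if and only if (H) holds. In that case the run is bounded, $\cG(P^*)=0$, and $P^*$ is the least matrix $\bar P$ allowed in (H). If there is a stabilizing solution $\tilde P\succeq P^{(1)}$, then $P^*=\tilde P$.

\item \textbf{Rate.} There is an absolute constant $p$ such that the following holds for every bounded run, with $\kappa$ as in \eqref{eq:kappa} and $c=\kappa^p$.
\begin{enumerate}
\item[(a)] Whether or not $K^*$ is stabilizing or $R(P^*)$ is invertible,
\begin{gather*}
\|P^*-P^{(k)}\|\le c\exp\Bigl(-\frac{k}{c\,n^4\nu_n}\Bigr)\qquad(k\ge1),\\
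\limsup_{k\to\infty}\|P^*-P^{(k)}\|^{1/k}\le\exp\Bigl(-\frac1{c\,n^42^n}\Bigr).
\end{gather*}
\item[(b)] If $K^*\in\cK$, then $\|P^*-P^{(k)}\|\le c\,n\chi\exp(-k/(c\,n^4))$ for $k\ge1$. If also $P^*\in\cD$, put $\gamma=1+\|R(P^*)^{-1}\|$. Then for some $k_0\le c\,n^4\log(2n\chi\gamma)$,
\[
\|P^*-P^{(k_0+j)}\|\le2^{-2^j}\qquad(j\ge0).
\]
\item[(c)] If $P^*\in\cD$ and $K^*\notin\cK$, then $\inf_{k\ge1}2^k\|P^*-P^{(k)}\|>0$.
\end{enumerate}

\item \textbf{The setting of \cite{W}.} Assumption (W) implies $0\in\cD$ and (H) for $P^{(0)}=0$. The limit is then the unique stabilizing solution of \eqref{eq:gtare}, and all the estimates in 2(a) and 2(b) apply.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. The convergence criterion.}
Under (H), Propositions~\ref{prop:wp} and \ref{prop:lim} give a bounded run with $P^*\preceq\bar P$ for every allowed $\bar P$. Then $P^*\in\cD$ by \eqref{eq:order}, and $\cG(P^*)=0$. Conversely, a well-defined scheme that converges in $\cD$ is a bounded run, and (H) holds with $\bar P=P^*$.

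Stabilizing solutions are unique. Indeed, let $P$ and $P'$ be two of them. The vectors $(x,K(P)x)$ and $(x',K(P')x')$ lie in the kernels of $\cH_P$ and $\cH_{P'}$ respectively. They are therefore orthogonal for the form $\cT_{P-P'}$. By It\^o's formula, $\mathbb E\,X(t)^\top(P-P')X'(t)$ is constant along the two closed loops driven by the same noise. It tends to zero, so $P=P'$.

Now let $\tilde P\succeq P^{(1)}$ be stabilizing, and put $Y=-\cL_{K(\tilde P)}^{-1}(I)\succ0$. The derivative of $\cG$ at $\tilde P$ is $\cL_{K(\tilde P)}$, so $\cG(\tilde P+tY)\prec0$ for small $t>0$. Thus $\tilde P+tY\succ P^*$ is a $0$-supersolution. By Proposition~\ref{prop:err}, $P^*$ is stabilizing, and hence $P^*=\tilde P$. This proves part 1.

\textbf{Step 2. A short correction occurs early.}
Consider a bounded run. Let $0<\tau\le\frac12$, and put
\[
\theta=\frac{\tau}{c_3n^2},\qquad\varepsilon_i=\theta^{2i+1}\quad(0\le i\le n).
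\]
By concavity of $\log\det$,
\[
\tr\bigl((E^{(k)}+\varepsilon_iI)^{-1}Z^{(k)}\bigr)\le\log\det(E^{(k)}+\varepsilon_iI)-\log\det(E^{(k+1)}+\varepsilon_iI).
\]
Also $\sum_{k\ge1}\tr Z^{(k)}\le2\kappa n$. Hence
\[
\sum_{k\ge1}\tr\bigl(U_{k,\varepsilon_i}^{-1}Z^{(k)}\bigr)\le n\log\Bigl(1+\frac{2\kappa}{\varepsilon_i}\Bigr)+2\kappa^2n\le c\,n^2\log\frac1\theta .
\]
For each $i$, the trace condition in \eqref{eq:short} therefore fails for at most $c\,n^3\log(1/\theta)$ indices $k$. By \eqref{eq:sub}, $\|M_{(k)}\|\le c\|Z^{(k)}\|$, so the first condition fails for at most $c\,n$ indices. Consequently some $k$ with $1\le k\le c_4n^4\log(n/\tau)$ satisfies \eqref{eq:short} for all the $\varepsilon_i$ at once.

\textbf{Step 3. Geometric convergence.}
For this $k$, one of the $n+1$ disjoint intervals $(\varepsilon_i\theta,\varepsilon_i/\theta)$ contains no eigenvalue of $E^{(k)}$. Lemma~\ref{lem:short} gives a $\tau$-supersolution $P^{(k)}+Y$, and Proposition~\ref{prop:err} gives
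\[
E^{(k)}\preceq Y+\mu(\tau)I\preceq\tfrac12\bigl(E^{(k)}+\tau I\bigr)+\mu(\tau)I .
\]
Since the errors decrease, we conclude that
\begin{equation}\label{eq:master}
\|E^{(k)}\|\le\tau+2\mu(\tau)\qquad\text{for all }k\ge c_4n^4\log(n/\tau).
\end{equation}
Given $k$, take $\tau=n\exp(-k/(c_4n^4))$. If $\tau>\frac12$, use the bound $\|E^{(k)}\|\le2\kappa$ instead of \eqref{eq:master}. Since $n^{1/\nu_n}\le2$, the three choices of $\mu$ yield the two estimates in 2(a) and the first estimate in 2(b).

\textbf{Step 4. The final phase at a nonsingular limit.}
Let $P^*\in\cD$ and $\Xi^{(k)}=K^{(k)}-K^*$. Evaluating $\cH_{P^*}-\cH_{P^{(k)}}$ at $(x,K^*x)$ gives
\begin{equation}\label{eq:star}
\cL(E^{(k)})=-M_{(k)}-\Xi^{(k)\top}R(P^{(k)})\,\Xi^{(k)} .
\end{equation}
We have $R(P^*)\Xi^{(k)}=R(P^*)K^{(k)}+S(P^*)$, and the right side vanishes when $P^*$ is replaced by $P^{(k)}$. Hence $\|\Xi^{(k)}\|\le c\gamma\|E^{(k)}\|$ for $k\ge1$.

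Suppose $K^*\in\cK$. By Proposition~\ref{prop:step}(c), $\|M_{(k+1)}\|\le c\gamma^2\|E^{(k)}\|^2$. Then \eqref{eq:star} and (F2) give
\[
\|E^{(k+1)}\|\le c_5\chi\gamma^2\|E^{(k)}\|^2 .
\]
By Step 3, $c_5\chi\gamma^2\|E^{(k_0)}\|\le\frac12$ for some $k_0\le c\,n^4\log(2n\chi\gamma)$. Repeated squaring proves 2(b).

Suppose instead that $\beta(K^*)=0$. Take $\Sigma$ from (F3), and define the seminorms $|Y|_k^2=\tr(\Gamma(P^{(k)})Y\Sigma Y^\top)$. Pair \eqref{eq:star} with $\Sigma$, and use \eqref{eq:R} and Proposition~\ref{prop:step}(c). With $\Psi=\Xi_2^{(k)}+\Pi(P^{(k)})\Xi_1^{(k)}$, this gives for $k\ge1$
\begin{equation}\label{eq:low}
|\Xi_1^{(k-1)}-\Xi_1^{(k)}|_k^2+\tr\bigl(R_{22}(P^{(k)})\Psi\Sigma\Psi^\top\bigr)=|\Xi_1^{(k)}|_k^2 .
\end{equation}
Put $\xi_k=|\Xi_1^{(k)}|_k$. If $\xi_1=0$, then \eqref{eq:low} and Proposition~\ref{prop:step}(c) give $\Theta^{(0)}\Sigma=K^{(1)}\Sigma=K^*\Sigma$, which contradicts $\Theta^{(0)}\in\cK$. So $\xi_1>0$.

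By \eqref{eq:low}, $|\Xi_1^{(k)}|_{k+1}\le2\xi_{k+1}$. Since $\Gamma(P^*)\succ0$, we also have $\Gamma(P^{(k)})\preceq(1+c_*\|Z^{(k)}\|)\Gamma(P^{(k+1)})$. Therefore
\[
\xi_k\le2\bigl(1+c_*\|Z^{(k)}\|\bigr)\xi_{k+1}.
\]
As $\sum_k\|Z^{(k)}\|<\infty$, it follows that $\inf_k2^k\xi_k>0$. Since $\xi_k\le c_*\|E^{(k)}\|$, this proves 2(c).

\textbf{Step 5. Assumption (W).}
Let $\tilde\Theta\in\cK$ be the closed-loop gain of $\tilde P_L$, so that $\tilde\Theta_2=\Lambda_2$. The ARE for $\tilde P_L$ says that
\begin{equation}\label{eq:PL}
\cH_{\tilde P_L}\bigl(x,(u_1,\Lambda_2x)\bigr)=R_{11}(\tilde P_L)[u_1-\tilde\Theta_1x]\le0 .
\end{equation}
On the other hand, $\cH_0(x,\Lambda x)=\cG(0)[x]+R_{22}[Lx]\ge0$. Hence $\cL_\Lambda(\tilde P_L)\preceq0$ and $\tilde P_L\succeq0$. All matrices between $0$ and $\tilde P_L$ therefore have the signs in \eqref{eq:gtare}, and $\cG(\tilde P_L)\preceq0$.

By (F4), \eqref{eq:sub} has a solution $Z^{(0)}\succeq0$ for $k=0$. Suppose $\beta(\Theta^{(0)})\ge0$. Pairing Proposition~\ref{prop:step}(b) with the matrix $\Sigma$ of (F3) gives $T^{(0)}\Sigma=0$ and $O_l\Sigma=0$ for all $l$. Then $\Sigma$ is an eigenvector, with eigenvalue $\beta(\Theta^{(0)})$, for the stable system in the detectability assumption. This is impossible, so $Z^{(0)}$ is stabilizing. Proposition~\ref{prop:step}(d) gives $P^{(1)}\preceq\tilde P_L$. Thus (H) holds and $0\preceq P^*\preceq\tilde P_L$.

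Finally, let $Y=-\cL_{\tilde\Theta}^{-1}(I)\succ0$. For small $t>0$, adding $t\cT_Y$ makes the form \eqref{eq:PL} negative definite in $(x,u_1)$. So $\tilde P_L+tY\succ P^*$ is a $0$-supersolution, and $K^*\in\cK$ by Proposition~\ref{prop:err}. This proves part 3.
\end{proof}

\begin{remark}
The proof in \cite{W} takes the existence of the stabilizing solution as given. Step 5 derives it. Existence results of this type are already known; see \cite{DAM}.
\end{remark}

\begin{remark}
A degenerate limit still has a meaning for the game. Suppose $R_{11}(P^*)\preceq0$. For $k\ge1$, Lemma~\ref{lem:stab} with $Y=E^{(k)}$ shows that $(K_1^{(k)},K_2^*)\in\cK$. For stabilizing feedback pairs, It\^o's formula, \eqref{eq:Hstar} and Proposition~\ref{prop:step}(a) give
\[
J(x;\Theta_1X,K_2^*X)\le P^*[x],\qquad J(x;K_1^{(k)}X,\Theta_2X)\ge P^{(k+1)}[x].
\]
So $(K_1^{(k)},K_2^*)$ is a closed-loop saddle point up to the geometrically small error $E^{(k+1)}[x]$. If $K^*\in\cK$, then \eqref{eq:Hstar} shows that $K^*$ is an exact one.
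\end{remark}

\section{Examples}\label{sec:ex}

The following examples can be solved by hand. In all of them $S=0$ and $P^{(0)}=P_-=0$.

\begin{example}[No rate depends on the dimension alone]\label{ex:1}
Let $n=1$ and $0<a\le1$. Take no noise, $A=-a$, $B_1=1$, $B_2=\sqrt{1-a^2}$, $Q=1$ and $R=\operatorname{diag}(-1,1)$. Then $\cG(P)=(1-aP)^2$ and $P^{(1)}=1/(1+a)$. So (H) holds with $\bar P=1/a$. The only solution is critical, and (W) fails.

Proposition~\ref{prop:step}(c) reads $aE^{(k+1)}=E^{(k)}-E^{(k+1)}$. Hence
\[
E^{(k)}=a^{-1}(1+a)^{-k}.
\]
Here one may take $\kappa=2/a$, so a power of $\kappa$ is needed in the rates of Theorem~\ref{thm:main}, part 2(a). For $a=1$, the lower bound in part 2(c) is attained.
\end{example}

\begin{example}[A singular limit]
In Example~\ref{ex:1}, give Player 1 a second input, with weight $-1/a$, that enters only the diffusion and has coefficient $1$. The iterates do not change and the new gain is zero, while $R(P)=\operatorname{diag}(-1,P-1/a,1)$. This is a bounded run whose limit is both critical and singular.
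\end{example}

\begin{example}[The factor $2^n$ is needed]
This example adapts the chain construction of \cite{EKL}. Let
\[
A=-I,\quad B_1=I,\quad B_2=0,\quad D=0,\quad R=\operatorname{diag}(-I,1),\quad Q=\operatorname{diag}(1,\tfrac12,\dots,\tfrac12).
\]
Take $r=1$, and let $C_1$ have entries $1/\sqrt2$ on the first superdiagonal and zeros elsewhere. The iterates are diagonal. For $P=I-\operatorname{diag}(e_1,\dots,e_n)$ and $e_0=0$,
\[
\cG(P)=\operatorname{diag}\bigl(e_i^2-\tfrac12e_{i-1}\bigr)_{i=1}^n .
\]
Moreover $\frac14I\preceq P^{(1)}\preceq\frac12I$. So (H) holds, $P^*=I$, and $\kappa=4$ is admissible for every $n$.

At step $k$ we have $e_1=2^{-k}$, and $M_{(k)}\succeq0$ gives $2e_i\ge\sqrt{2e_{i-1}}$. Therefore
\[
\liminf_{k\to\infty}\|E^{(k)}\|^{1/k}\ge\exp\Bigl(-\frac{2\log2}{2^n}\Bigr).
\]
For fixed $\kappa\ge4$, the exponent in the asymptotic estimate of part 2(a) is thus optimal up to a factor $O(n^4)$.
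\end{example}

\begin{example}[The term $\log\chi$ is needed]
In Example~\ref{ex:1}, take $a=1$ and replace $Q$ by $1-\delta^2$, with $0<\delta\le\frac12$. Then (W) holds, $P^*=1-\delta$ and $\chi=1+1/(2\delta)$, while $\kappa$ and $\gamma$ stay bounded. The errors satisfy
\[
E^{(k+1)}=\frac{(E^{(k)})^2}{2(E^{(k)}+\delta)} .
\]
So $E^{(k+1)}\ge E^{(k)}/4$ as long as $E^{(k)}\ge\delta$. Reaching the accuracy $\delta$ takes at least $\log_4((1-\delta)/\delta)$ steps. The logarithmic dependence of $k_0$ on $\chi$ in part 2(b) therefore cannot be improved, even under (W).
\end{example}

\end{document}
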